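# A Sharp Confidence Threshold for Component Sharing in Prototype-Based Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical prototype-based classifier needs at least one prototype per class. Classification-by-Components (CBC) networks avoid this by sharing components between classes, and they are trained to separate the classes by a probability gap $\gamma$. In this work, we ask how much sharing is possible at a given gap, and we find a sharp threshold. It equals $2/(3\sqrt3)\approx0.385$ for the squared Euclidean distance and about $0.1996$ for the non-squared distance. Above the threshold, $C$ classes need $\Omega(C)$ components, for every dataset and feature extractor, even with component-wise temperatures and negative reasoning. Below it, $C^{1-\Omega(1)}$ components suffice for suitable features, and we determine the order of the exponent at both ends of this range. The result extends to all convex radial profiles and to RBF classifiers with $\ell_1$-normalized weights. With the tangent distance, the threshold disappears.

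## 1 Motivation and Context

Prototype-Based Networks (PBNs) classify an input by comparing it with learned reference vectors. If each vector belongs to one class, their number grows at least linearly with the number of classes. Saralajew, Rana, Villmann, and Shaker (2024) name this as the first limitation of shallow PBNs. Their CBC, which extends that of Saralajew et al. (2019), addresses it with *components* that any class can use, either by their presence (positive reasoning) or by their absence (negative reasoning).

The weights of a CBC are probabilities. Hence, the gap between the two largest outputs cannot be enlarged by rescaling, and it measures the confidence of a prediction. The margin loss asks this gap to reach a prescribed value $\gamma$. So a CBC is expected to share its components and to be confident. Can it do both?

In this paper, we answer this question and make the following contributions:

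1. We determine the exact gap $\gamma^*$ above which sharing saves at most a constant factor. Below $\gamma^*$, it saves a power of the number of classes.
2. We show that the required number of components is $C^{\Theta((\gamma/\gamma^*)^2)}$ for small gaps and $C^{1-\Theta(1-\gamma/\gamma^*)}$ just below the threshold.
3. For a shared temperature, we bound the *average* gap of $K$ components on any balanced distribution by $2/(3\sqrt3)+2K/C$.
4. We show that neither negative reasoning nor component-wise temperatures move the threshold, whereas the tangent distance removes it.

Section 2 reviews related work. Section 3 states the results, and Section 4 applies them to the usual shallow models. A discussion and a conclusion follow. The proofs are in the appendices.

## 2 Review of Component Sharing

**Architectures with shared prototypes.** Besides CBC, ProtoPShare and ProtoPool (Rymarczyk et al. 2021, 2022) share prototypes and demonstrate the savings empirically. The closest theoretical work we know is by Sucholutsky and Schonlau (2021). They prove that two soft-label prototypes can separate any number of classes under a distance-weighted nearest neighbor rule. They also visualize the confidence of such classifiers, but their theorem imposes no gap. Jiang et al. (2024) study margins for many classes with freely chosen features. There, the limited resource is the feature dimension, which we leave unrestricted.

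**Known bounds.** If the detection probabilities could be arbitrary, output codes (Dietterich and Bakiri 1995) of small constant weight would achieve any fixed gap below one with $O(\log C)$ components. Any stronger obstruction must therefore come from the geometry of the detection function. For a shared temperature, the covering bounds of Zhang (2002) imply $K\ge C^{\Omega(\gamma^2)}$. To our knowledge, neither a linear lower bound nor a threshold was known.

**Origin of the techniques.** The point set in our main construction was used by Cohen-Addad, Karthik, and Lee (2022) to prove hardness of clustering. The other constructions use the codes of Kautz and Singleton (1964) and a standard grid from incidence geometry. Our lower bounds use a second-moment count in the style of Rankin (1955), the perceptron encoding of Zhang (2002), and random balls after a projection as in Andoni and Indyk (2006). The bound on the average gap follows the spectral proof that Hilbert space has Markov type 2 (Ball 1992). The main new tool is Lemma 5, which turns a confident CBC into a packing of balls with bounded overlap.

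## 3 The Sharing Threshold of CBC Networks

**Review of the CBC method.** A CBC with components $w_1,\dots,w_K\in\mathbb R^n$ and temperatures $\sigma_k>0$ has the outputs

$$p_c(x)=\sum_{k=1}^K\Big(v^+_{c,k}\,d_k(x)+v^-_{c,k}\,(1-d_k(x))\Big),\qquad d_k(x)=\phi\Big(\frac{\|x-w_k\|^2}{\sigma_k}\Big).$$

For each class $c$, the $2K$ reasoning probabilities $v^\pm_{c,k}$ are non-negative and sum to one. The norm is Euclidean. The *profile* $\phi:[0,\infty)\to(0,1]$ may be any continuous, convex, decreasing bijection that is differentiable on $(0,\infty)$. The squared distance corresponds to $\phi(s)=e^{-s}$ and the non-squared distance to $\phi(s)=e^{-\sqrt s}$.

**The required number of components.** A CBC *separates $C\ge2$ classes with gap $\gamma$* if there are points $x_1,\dots,x_C$ with

$$p_c(x_c)-p_{c'}(x_c)\ge\gamma\qquad\text{for all }c'\neq c.\tag{1}$$

Let $K_{\min}(C,\gamma)$ be the smallest number of components of such a CBC, in any dimension. Condition (1) asks for only one confident sample per class, so lower bounds hold for every dataset and every feature extractor. Upper bounds describe what an ideal feature extractor permits. One narrow component per class shows that $K_{\min}(C,\gamma)\le C$ for $\gamma<1$.

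**The threshold.** Define

$$\gamma^*=\max_{s>0}\big(\phi(s)-\phi(3s)\big).$$

The factor three has a simple explanation. Among many classes at distance $r$ from one component, two are at squared distance at most about $2r^2$. If the first lies at the centroid of components at distance $r$, the second is at mean squared distance at most about $3r^2$ from them. The next theorem shows that no other arrangement does better.

**Theorem 1.** *Let a CBC separate $C$ classes with gap $\gamma^*+\varepsilon$, where $\varepsilon>0$. Put $M=A_\phi\,\varepsilon^{-3}$, with a constant $A_\phi$ depending only on $\phi$. Then all but at most $M$ classes can each be assigned to a component that they use for positive reasoning, so that no component receives more than $M$ classes. Consequently,*

$$K_{\min}(C,\gamma)=\Theta(C)\qquad\text{for every }\gamma\in(\gamma^*,1).$$

*If only positive reasoning is used, then $K\ge\varepsilon^2C/15$.*

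The assignment involves only positive reasoning. Thus, the bound persists even if components for negative reasoning are free of charge. Here and below, asymptotic notation refers to $C\to\infty$ with $\phi$ and $\gamma$ fixed.

**The savings below the threshold.** Theorem 1 fails at every gap below $\gamma^*$.

**Theorem 2.** *There is an absolute constant $A$ such that, for every profile and every $g=\gamma/\gamma^*\in(0,1)$,*

$$\Omega\Big(C^{\max\{g^2/901,\ 1-A(1-g)\}}\Big)\le K_{\min}(C,\gamma)\le O\Big(C^{\min\{10g^2,\ 1-(1-g)/2\}}\Big).$$

*The upper bound needs only positive reasoning and one shared temperature.*

By monotonicity, $K_{\min}(C,\gamma^*)=C^{1-o(1)}$ at the threshold itself.

**The average gap.** With a shared temperature, we obtain a bound with small constants that also tolerates misclassified samples.

**Theorem 3.** *Consider a CBC with the squared or non-squared distance and one shared temperature. For every distribution of $(x,y)$ with $C$ equally likely classes,*

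$$\mathbb E\Big[p_y(x)-\max_{c\ne y}p_c(x)\Big]\le\frac{2}{3\sqrt3}+\frac{2K}{C}.$$

*Moreover, (1) implies $2K\ge\big(1-\frac{2}{3\sqrt3\,\gamma}\big)C$. With positive reasoning only, $2K$ can be replaced by $K$ in both statements.*

**Sharing with the tangent distance.** For the tangent distance, a component is an $r$-dimensional affine subspace, and $\|x-w_k\|$ is replaced by the distance to it.

**Theorem 4.** *For fixed $r\ge1$ and $\gamma<1$, a CBC with the tangent distance can separate $C$ classes with gap $\gamma$ using $O(C^{1/(r+1)})$ components.*

**Final remarks.** Multiple reasoning vectors per class do not change $K_{\min}$, because keeping the vector that wins at $x_c$ preserves (1).

The general lower bounds of Theorems 1 and 2 also hold for RBF classifiers $f_c=\sum_k\alpha_{c,k}d_k+b_c$ with $\|\alpha_c\|_1\le1$ and arbitrary biases. Such an $f_c$ is a CBC output plus a constant. The proofs need only that the values $f_c(x_c)$ lie in an interval of length one, which follows from $f_c(x_c)\ge f_{c'}(x_c)\ge f_{c'}(x_{c'})-1$.

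## 4 Consequences for Shallow Models

Maximizing $u-u^3$ and $u-u^{\sqrt3}$ over $u\in(0,1)$ gives the thresholds of the squared and the non-squared distance. Saralajew et al. (2024) train both variants with the margin $\gamma=0.3$, which lies between these two values.

| Distance | Threshold $\gamma^*$ | Components at $\gamma=0.3$ |
|---|---|---|
| non-squared Euclidean | $(1-3^{-1/2})\,3^{-(1+\sqrt3)/4}\approx0.1996$ | $\Theta(C)$ |
| squared Euclidean | $2/(3\sqrt3)\approx0.3849$ | $O(C^{4/5})$ |
| tangent, dimension $r\ge1$ | none | $O(C^{1/(r+1)})$ |

At this margin, squaring the distance therefore decides whether sharing can save more than a constant factor. The second row uses the construction of Appendix B.1 with $m=5$. For instance, it separates 15,504 classes in $\mathbb R^{20}$ with 4,845 components and a gap above $0.307$.

Theorem 3 is informative at ordinary sizes. With a shared temperature, 50 components cannot reach an average gap of $0.49$ on 1,000 balanced classes. A gap of $0.8$ for all classes requires more than $C/4$ components.

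## 5 Discussion and Limitations

Our results concern what a CBC can represent, not what training finds. They do not explain the MNIST results of Saralajew et al. (2024), where $K>C$. They apply to heads that compare one feature vector with the components. Max-pooling over patches and the softmax dot product, which the deep model of those authors uses, are not covered.

The thresholds are exact, but the other constants are not optimized. In particular, $A_\phi$ is extremely large, so the general form of Theorem 1 is an asymptotic statement. Theorem 2 determines the order of the exponent, not its value.

## 6 Conclusion and Outlook

We showed that shared RBF components can be polynomially fewer than the classes exactly when the requested gap is below $\gamma^*$. The threshold depends only on the profile, and affine subspace components remove it. The exact exponent below $\gamma^*$ remains open, as does the question of whether $K_{\min}(C,\gamma^*)=o(C)$.

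## References

- Andoni, A.; Indyk, P. 2006. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*.
- Ball, K. 1992. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2.
- Cohen-Addad, V.; Karthik C. S.; Lee, E. 2022. Johnson Coverage Hypothesis: Inapproximability of k-means and k-median in $\ell_p$-metrics. *SODA*. arXiv:2111.10912.
- Dietterich, T. G.; Bakiri, G. 1995. Solving multiclass learning problems via error-correcting output codes. *JAIR* 2.
- Jiang, J.; et al. 2024. Generalized neural collapse for a large number of classes. *ICML*.
- Johnson, W. B.; Lindenstrauss, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.
- Kautz, W.; Singleton, R. 1964. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory* 10.
- Rankin, R. A. 1955. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2.
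- Rymarczyk, D.; et al. 2021. ProtoPShare: Prototypical parts sharing for similarity discovery in interpretable image classification. *KDD*.
- Rymarczyk, D.; et al. 2022. Interpretable image classification with differentiable prototypes assignment. *ECCV*.
- Saralajew, S.; Holdijk, L.; Rees, M.; Asan, E.; Villmann, T. 2019. Classification-by-components: Probabilistic modeling of reasoning over a set of components. *NeurIPS*.
- Saralajew, S.; Rana, A.; Villmann, T.; Shaker, A. 2024. A robust prototype-based network with interpretable RBF classifier foundations. arXiv:2412.15499.
- Schoenberg, I. J. 1938. Metric spaces and positive definite functions. *Trans. AMS* 44.
- Sucholutsky, I.; Schonlau, M. 2021. 'Less than one'-shot learning: Learning N classes from M<N samples. *AAAI*. arXiv:2009.08449.
- Zhang, T. 2002. Covering number bounds of certain regularized linear function classes. *JMLR* 2.

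## A Derivation of the Lower Bounds

We first attach a ball to each class and prove a lemma that bounds the overlap of these balls. From it, we derive Theorem 1 and the near-threshold part of Theorem 2.

### A.1 The ball of a class

**Convexity.** Let $G(a)=\max_s(\phi(s)-\phi(as))$, so that $\gamma^*=G(3)$. For $1<b\le a\le3$,

$$G(b)\le\frac{1-1/b}{1-1/a}\,G(a),\qquad G(a)\ge\frac{a-1}{2}\gamma^*,\qquad s|\phi'(s)|\le\min\{1,\tfrac32\gamma^*\}.\tag{2}$$

The first inequality compares the slopes of $\phi$ over $[s/b,s]$ and $[s/a,s]$. The second compares those over $[s,as]$ and $[s,3s]$. The third compares $\phi'(s)$ with the slopes over $[0,s]$ and $[s/3,s]$.

Fix $a\in[5/2,3]$, and assume (1) with $\gamma\ge G(a)+\varepsilon$, where $0<\varepsilon\le1$. Put $L=\lceil4/\varepsilon\rceil$, $\beta=\gamma^*/18$, and $q=\lceil1/\beta\rceil$. By (2), $G(9/4)\le\frac{25}{27}G(a)$ and $G(a)\ge\frac34\gamma^*$. Hence

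$$G(9/4)+\beta\le G(a).\tag{3}$$

**Shells.** A *shell* is a pair $(k,s)$ with $\phi(s/\sigma_k)\in\{1/L,\dots,(L-1)/L\}$. There are fewer than $KL$ shells. Let $s_{c,k}$ be the smallest $s\ge\|x_c-w_k\|^2$ for which $(k,s)$ is a shell, or $\infty$ if there is none. With $\phi(\infty)=0$,

$$d_k(x_c)\le\phi(s_{c,k}/\sigma_k)+1/L.\tag{4}$$

**A quadratic bound for positive reasoning.** Write $p_c(x_c)-p_c(x)=D_c^+(x)+D_c^-(x)$, where

$$D_c^\pm(x)=\pm\sum_kv^\pm_{c,k}\big(d_k(x_c)-d_k(x)\big).$$

Let $m_c=\sum_kv^+_{c,k}$ and $I_c=\{k:v^+_{c,k}>0,\ s_{c,k}<\infty\}$. For $k\in I_c$, put

$$\mu_{c,k}=v^+_{c,k}\,|\phi'(as_{c,k}/\sigma_k)|/\sigma_k>0.$$

We bound $d_k(x_c)$ from above by (4). For $k\in I_c$, we bound $d_k(x)$ from below by the tangent of $\phi$ at $as_{c,k}/\sigma_k$, and otherwise by zero. This gives

$$D_c^+(x)\le m_cG(a)+\frac1L+Q_c(x),\qquad Q_c(x):=\sum_{k\in I_c}\mu_{c,k}\big(\|x-w_k\|^2-as_{c,k}\big).\tag{5}$$

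If $I_c\ne\emptyset$, let $\mu_c=\sum_k\mu_{c,k}$, and let $\mathbb P_c$ and $\mathbb E_c$ refer to drawing $k\in I_c$ with probability $\mu_{c,k}/\mu_c$. Define

$$S_c=\mathbb E_cs_{c,k},\quad y_c=\mathbb E_cw_k,\quad V_c=\mathbb E_c\|w_k-y_c\|^2,\quad z_c=\frac{x_c+y_c}2,\quad h_c=\frac{x_c-y_c}2.$$

Then $S_c>0$ and $Q_c(x)=\mu_c(\|x-y_c\|^2+V_c-aS_c)$. Moreover,

$$V_c+4\|h_c\|^2=\mathbb E_c\|x_c-w_k\|^2\le S_c,\qquad\mu_cS_c\le\frac1a\le\frac12,\tag{6}$$

where the second bound uses (2). The *ball of class $c$* is

$$B_c=\Big\{o:\|o-z_c\|^2\le\tfrac{a-1}2S_c\Big\}.$$

### A.2 The balls have bounded overlap

**Lemma 5.** *Let $F$ be a set of classes that satisfies one of the following conditions:*

*(i) $I_c=\emptyset$ for all $c\in F$.*

*(ii) $I_c\neq\emptyset$ for all $c\in F$, and some $o\in\bigcap_{c\in F}B_c$ satisfies $\max_{c\in F}\|x_c-o\|^2\le5\min_{c\in F}S_c$.*

*Then $|F|\le N:=L(1+2/\varepsilon)(2/\beta)^{400q}$. With positive reasoning only, any set of classes whose balls have a common point has at most $L(1+2/\varepsilon)$ elements.*

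*Proof.* The proof has three steps:

1. We show that negative reasoning is weak against spread-out competitors.
2. We deduce that every large set of classes has a large subset of smaller radius.
3. We iterate this and obtain competitors that are both spread out and too close.

**Negative reasoning against spread competitors.** Choose $F_0\subseteq F$ with $|F_0|\ge|F|/L$ on which the values $p_c(x_c)$ differ by at most $1/L$. For distinct $c,c'\in F_0$, (1) gives $p_c(x_c)-p_c(x_{c'})\ge\gamma-1/L$. By (5),

$$Q_c(x_{c'})+D_c^-(x_{c'})\ge(1-m_c)G(a)+\varepsilon/2.\tag{7}$$

Given $c$, a point $w$ *catches* $c'$ if $\|x_{c'}-w\|<\frac23\|x_c-w\|$. If $w_k$ does not catch $c'$, then $d_k(x_{c'})-d_k(x_c)\le G(9/4)$, whatever the temperature. Otherwise, this difference is at most one.

Call a non-empty set $U\subseteq F_0\setminus\{c\}$ *spread for $c$* if no point catches more than $\beta|U|$ of its elements. In that case, (3) shows that the average of $D_c^-(x_{c'})$ over $U$ is at most $(1-m_c)G(a)$. Hence, by (7),

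$$\frac1{|U|}\sum_{c'\in U}Q_c(x_{c'})\ge\frac\varepsilon2.\tag{8}$$

**Large sets shrink.** Let $T\subseteq F_0$ have $\nu\ge2$ elements, and suppose that (8) holds with $U=T\setminus\{c\}$ for every $c\in T$. In case (i), this is impossible because $Q_c=0$. In case (ii), (8) and $\mu_cS_c\le\frac12$ give

$$(\nu-1)\sum_c\big((a+\varepsilon)S_c-V_c\big)\le\sum_{c\ne c'}\|x_{c'}-y_c\|^2,$$

where the sums run over $T$ and its ordered pairs. Substitute $x_{c'}-y_c=(z_{c'}-z_c)+(h_c+h_{c'})$. The mixed terms cancel, so the right-hand side equals

$$\sum_{c\ne c'}\|z_c-z_{c'}\|^2+\sum_{c\ne c'}\|h_c+h_{c'}\|^2\le2\nu\sum_c\|z_c-o\|^2+4(\nu-1)\sum_c\|h_c\|^2.$$

By $o\in B_c$ and (6), this is at most $\nu(a-1)\sum_cS_c+(\nu-1)\sum_c(S_c-V_c)$. Comparing both sides yields $(\nu-1)\varepsilon\le a-1$, so $\nu\le1+2/\varepsilon$.

With positive reasoning only, (7) implies (8) for every $U$. Taking $T=F_0$ proves the last statement of the lemma.

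In general, we conclude that if $\nu>1+2/\varepsilon$, then $T\setminus\{c\}$ is not spread for some $c\in T$. So some point $w$ catches a set $T'$ of more than $\beta(\nu-1)\ge\beta\nu/2$ classes. Let $R$ be the radius of the smallest ball containing the samples of $T$, and place its center at the origin. For $c'\in T'$,

$$\|x_{c'}-w\|^2\le\tfrac49(R+\|w\|)^2\le\tfrac89(R^2+\|w\|^2),$$

and therefore

$$\big\|x_{c'}-\tfrac19w\big\|^2=\tfrac89\|x_{c'}\|^2+\tfrac19\|x_{c'}-w\|^2-\tfrac8{81}\|w\|^2\le\tfrac{80}{81}R^2.$$

**Iterating.** Assume $|F|>N$. The previous step gives sets $F_0\supseteq F_1\supseteq\dots\supseteq F_{400q}$, each with more than $1+2/\varepsilon$ elements, whose radii satisfy $R_{j+1}^2\le\frac{80}{81}R_j^2$. The radii are positive because (1) forces distinct samples. Note that $R_{j+400}\le R_j/10$.

Fix $c\in F_{400q}$. For $i=1,\dots,q$, let $c_i\in F_{400i}$ maximize $\ell_i=\|x_{c_i}-x_c\|$. Then $R_{400i}\le\ell_i\le2R_{400i}$. Hence $0<\ell_{i+1}\le\ell_i/5$ and $\ell_1\le R_0/5$.

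If $w$ catches $c_i$, then $\frac13\|x_c-w\|<\ell_i<\frac53\|x_c-w\|$. This can hold for at most one $i$. Since $\beta q\ge1$, the set $\{c_1,\dots,c_q\}$ is spread for $c$, and (8) applies to it.

In case (i), this is already a contradiction. In case (ii), $R_0\le\sqrt{5S_c}$, so $\ell_i\le\sqrt{S_c/5}$. Minkowski's inequality and (6) give

$$Q_c(x_{c_i})\le\mu_c\big((\sqrt{S_c}+\ell_i)^2-aS_c\big)<0,$$

because $(1+1/\sqrt5)^2<5/2$. This again contradicts (8). ∎

### A.3 Proof of Theorem 1

Take $a=3$. By Lemma 5(i), at most $N$ classes have $I_c=\emptyset$. For any other class, put $e_k=s_{c,k}-\|x_c-w_k\|^2\ge0$. By (6),

$$\mathbb E_c\big[\|w_k-z_c\|^2+e_k\big]=(V_c+\|h_c\|^2)+(S_c-V_c-4\|h_c\|^2)=S_c-3\|h_c\|^2.$$

Assign to $c$ some $k\in I_c$ with $\|w_k-z_c\|^2+e_k\le S_c-3\|h_c\|^2$. Then $w_k\in B_c$, and

$$s_{c,k}=\|(w_k-z_c)-h_c\|^2+e_k\le\tfrac43\|w_k-z_c\|^2+4\|h_c\|^2+e_k\le\tfrac43S_c.$$

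Classes with the same shell $(k,s_{c,k})$ therefore satisfy Lemma 5(ii) with $o=w_k$. So each component receives at most $LN\le75(2/\beta)^{400q}\varepsilon^{-3}$ classes.

With positive reasoning only, $I_c=\emptyset$ would give $p_c(x_c)\le1/L<\gamma$, which is impossible. Thus, every class has a ball, and every ball contains a component. The last statement of Lemma 5 gives $C\le KL(1+2/\varepsilon)\le15K/\varepsilon^2$. ∎

### A.4 Proof of Theorem 2: the lower bound near the threshold

Below the threshold, a ball need not contain a component. We show that it contains a slightly shifted one, and that one shift serves many classes.

We may assume $K\le C$. Taking $A\ge24$, we may also assume $1-g\le1/24$, since otherwise the bound is trivial. Put $\theta=6(1-g)\le1/4$ and $a=3-2\theta$. By (2), $G(a)\le(1-\theta/3)\gamma^*$, so Appendix A.1 applies with $\varepsilon=\gamma^*-\gamma$. The squared radius of $B_c$ is $(1-\theta)S_c$.

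**Separating the scales.** If $s_{c,k}\le S_c/9$ for some $k\in I_c$, then $\|w_k-z_c\|\le(\frac13+\frac12)\sqrt{S_c}$, so $w_k\in B_c$. By Lemma 5, there are at most $N$ such classes per shell. We remove them and the classes with $I_c=\emptyset$, at most $N(KL+1)$ in total.

Sort the remaining classes into bins $S\le S_c<2S$, where $S$ is an integer power of two. A shell $(k,s)$ is *relevant* to a bin if $S/9\le s\le8S/\theta$. Each shell is relevant to at most $1+\log_2(72/\theta)$ bins. Fix a bin with $C'$ classes and $K'$ relevant shells, and rescale so that $S=1$.

**Shifting the components.** Let $c$ be in the bin, let $\|o-z_c\|^2\le1/(4\theta)$, and put $\tilde w_k=(1-\theta)w_k+\theta o$. Using (6), $S_c\ge1$, and $\theta\le1/4$,

$$\begin{aligned}\mathbb E_c\|\tilde w_k-z_c\|^2&=(1-\theta)^2V_c+\|\theta(o-z_c)-(1-\theta)h_c\|^2\\&\le(1-\theta)^2(V_c+4\|h_c\|^2)+\tfrac43\theta^2\|o-z_c\|^2\\&\le(1-\theta)^2S_c+\theta/3\ \le\ (1-\theta)(1-\theta/2)S_c.\end{aligned}$$

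Markov's inequality gives $\mathbb P_c(\tilde w_k\in B_c)\ge\theta/2$ and $\mathbb P_c(s_{c,k}>8/\theta)\le\theta/4$. Call $k\in I_c$ *good for $(c,o)$* if $\tilde w_k\in B_c$ and $s_{c,k}\le8/\theta$. The good indices have probability at least $\theta/4$. Each of them has a relevant shell and satisfies $\|w_k-z_c\|\le\frac43(\sqrt2+\frac14)<3$.

**Counting in a ball.** By Johnson and Lindenstrauss (1984), there is an absolute constant $A_0$ such that any $2C$ Euclidean points can be mapped to $\mathbb R^{n_0}$, for any $n_0\ge A_0\ln(2C)$, with every distance multiplied by a factor in $[1,2]$. Let $\Pi$ be such a map for the points $z_c$ and $w_k$, with

$$n_0=\lceil A_0\ln(2C)+72/\theta^2\rceil.$$

Put $\rho^2=1/(16\theta)$. For $\xi\in\mathbb R^{n_0}$, let $F(\xi)$ be the set of classes in the bin with $\|\Pi z_c-\xi\|\le\rho$. Let $W(\xi)$ be the set of relevant shells $(k,s)$ with $\|\Pi w_k-\xi\|^2\le\rho^2+37$.

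If $F(\xi)\neq\emptyset$, let $o(\xi)$ be the center $z_c$ of its first class. Then $\|o(\xi)-z_c\|^2\le4\rho^2=1/(4\theta)$ for all $c\in F(\xi)$. Call $c\in F(\xi)$ *served* if some $k$ is good for $(c,o(\xi))$ and has $(k,s_{c,k})\in W(\xi)$.

The classes served by one shell have the common point $\tilde w_k$ in their balls, and $\|x_c-\tilde w_k\|^2\le\frac94S_c<5$. By Lemma 5(ii), at most $N|W(\xi)|$ classes are served at $\xi$.

**Averaging over the balls.** Fix $c$, and draw $\xi$ uniformly from the ball of radius $\rho$ around $\Pi z_c$. For $k\in I_c$ with $\|w_k-z_c\|\le3$, the vector $u=\Pi w_k-\Pi z_c$ has norm at most 6. Hence

$$\|\Pi w_k-\xi\|^2\le\rho^2+36-2\langle u,\xi-\Pi z_c\rangle.$$

Call such a $k$ *lost* if the left-hand side exceeds $\rho^2+37$. By Chebyshev's inequality, this has probability at most $4\cdot36\rho^2/n_0\le\theta/8$. By Markov's inequality, with probability at least $1/2$, the lost indices have $\mathbb P_c$-mass below $\theta/4$. Then some good index is not lost, whatever $o(\xi)$ is, and $c$ is served.

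We now integrate the number of served classes over $\xi\in\mathbb R^{n_0}$ and divide by the volume of a ball of radius $\rho$:

$$\tfrac12C'\le NK'(1+37/\rho^2)^{n_0/2}\le NK'e^{296\theta n_0}.$$

Summing over the bins and adding the removed classes gives $C=O(K\,C^{296A_0\theta})$. This is the claim with $A=\max\{24,1776A_0\}$. ∎

### A.5 Proof of Theorem 2: the lower bound for small gaps

Let $\alpha_{c,k}=v^+_{c,k}-v^-_{c,k}$. Adding (1) for $(c,c')$ and $(c',c)$ gives

$$\sum_k(\alpha_{c,k}-\alpha_{c',k})\big(d_k(x_c)-d_k(x_{c'})\big)\ge2\gamma.$$

Hence, any two classes have $|d_k(x_c)-d_k(x_{c'})|\ge\gamma$ for some $k$.

Define the shells with $L=\lceil2/\gamma\rceil$. By (4), at most one class has $s_{c,k}=\infty$ for all $k$. Assign every other class to a shell $(k,s_{c,k})$ with the smallest $s_{c,k}$. Fix one shell $(l,s)$, and normalize so that $w_l=0$ and $s=1$. Its classes satisfy $\|x_c\|\le1$, $s_{c,k}\ge1$, and $\|w_k\|\le1+\sqrt{s_{c,k}}\le2s_{c,k}$. Write $w_k=\|w_k\|u_k$ with a unit vector $u_k$.

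Take two of these classes, and order them so that $d_k(x_c)-d_k(x_{c'})\ge\gamma$ for some $k$. Then $s_{c,k}<\infty$. By (4), the tangent of $\phi$ at $s_{c,k}/\sigma_k$, and (2),

$$\frac\gamma2\le\phi\Big(\frac{s_{c,k}}{\sigma_k}\Big)-d_k(x_{c'})\le\frac{3\gamma^*}2\cdot\frac{\|x_{c'}-w_k\|^2-\|x_c-w_k\|^2}{s_{c,k}}.$$

It follows that

$$g/3\le\big|\|x_c\|^2-\|x_{c'}\|^2\big|+4|\langle x_c-x_{c'},u_k\rangle|.\tag{9}$$

Put $t=g/30$, and encode $x_c$ as follows. Start with $\hat x=0$. While some $u\in\{\pm u_k\}$ has $\langle x_c-\hat x,u\rangle>t$, add $tu$ to $\hat x$. Each step lowers $\|x_c-\hat x\|^2$ by more than $t^2$, so at most $(2K+1)^{1/t^2}$ final vectors can occur.

Split $[0,1]$ into $\lceil1/t\rceil$ intervals of length at most $t$. If two classes had the same final vector and squared norms in the same interval, the right-hand side of (9) would be at most $9t<g/3$. Therefore,

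$$C\le1+KL\lceil1/t\rceil(2K+1)^{900/g^2}=O(K^{901/g^2}).\qquad∎$$

### A.6 Proof of Theorem 3

The kernel $e^{-\|x-w\|^p/\sigma}$ is positive definite for $0<p\le2$ (Schoenberg 1938). Thus, $d_k(x)=\langle\Phi(x),\Phi(w_k)\rangle$ for unit vectors $\Phi(\cdot)$ in a Hilbert space.

Let $\mathbf V$ be the $C\times2K$ matrix of reasoning probabilities, with zero columns deleted. Then

$$p_c(x)=b_c+\sum_j\mathbf V_{cj}\langle\Phi(x),\psi_j\rangle,$$

where each $\psi_j$ is some $\pm\Phi(w_k)$ and $b_c=\sum_kv^-_{c,k}$. Let $\Delta$ be the diagonal matrix of the column sums $\Delta_j$, so that $\sum_j\Delta_j=C$. Put $\mathbf T=\mathbf V\Delta^{-1/2}$ and $\mathbf P=\mathbf T\mathbf T^{\mathrm T}$.

The matrix $\mathbf P$ is symmetric, stochastic, and positive semidefinite, with rank at most $2K$. Hence, the singular values of $\mathbf T$ lie in $[0,1]$, and $\operatorname{tr}\mathbf P\le2K$.

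Let $\Phi_c=\mathbb E[\Phi(x)\mid y=c]$, and let $\gamma_c$ be the expected gap given $y=c$. Since $\mathbf P$ is doubly stochastic, the constants $b_c$ cancel in the following sum:

$$\begin{aligned}\sum_c(1-\mathbf P_{cc})\gamma_c&\le\sum_{c,c'}\mathbf P_{cc'}\,\mathbb E[p_c(x)-p_{c'}(x)\mid y=c]\\&=\sum_{c,j}(\mathbf T-\mathbf T\mathbf T^{\mathrm T}\mathbf T)_{cj}\big\langle\Phi_c,\sqrt{\Delta_j}\,\psi_j\big\rangle\\&\le C\max_{0\le\lambda\le1}(\lambda-\lambda^3)=\frac{2C}{3\sqrt3}.\end{aligned}$$

The last inequality bounds the bilinear form by its spectral norm, using $\sum_c\|\Phi_c\|^2\le C$ and $\sum_j\Delta_j\|\psi_j\|^2=C$.

Adding $\sum_c\mathbf P_{cc}\gamma_c\le2K$ proves the first statement. For the second, use the uniform distribution on the samples in (1). The left-hand side is then at least $\gamma(C-2K)$. With positive reasoning only, $\mathbf V$ has at most $K$ columns. ∎

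## B Derivation of the Upper Bounds

In all constructions, the temperature is shared, and each class uses $m$ components for positive reasoning with probability $1/m$ each. Surplus classes are discarded.

### B.1 Proof of Theorem 2: the upper bound near the threshold

Let $s$ attain $\gamma^*$, let $\sigma=1/s$, and let $m=\lceil1/(1-g)\rceil$. The samples are the indicator vectors of the $m$-element subsets of $\{1,\dots,D\}$. The components are the indicator vectors of the $(m-1)$-element subsets. Each class uses its own $m$ subsets.

A sample is at squared distance 1 from its own components and at least 3 from all others. Two classes share at most one component. The gap is therefore at least

$$(1-1/m)\big(\phi(s)-\phi(3s)\big)\ge g\gamma^*.$$

For the smallest $D$ with $\binom Dm\ge C$, we get $K=\binom D{m-1}=O(C^{1-1/m})$. Finally, $1/m\ge(1-g)/2$. ∎

### B.2 Proof of Theorem 2: the upper bound for small gaps

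Let $j=\lfloor1/(10g^2)\rfloor$. If $j=0$, the bound follows from $K_{\min}\le C$. Otherwise, put $m=2j$, and let $Q\ge m$ be a prime. The mean value theorem for $t\mapsto\phi(e^t)$ gives an $s$ with $s|\phi'(s)|=\gamma^*/\ln3$. Put $\sigma=2/s$.

The components are $mQ$ orthonormal vectors $e_{i,b}$ with $1\le i\le m$ and $b\in\mathbb F_Q$. The classes are the $Q^{j+1}$ polynomials $f$ over $\mathbb F_Q$ of degree at most $j$. Class $f$ uses the components $e_{i,f(i)}$ and has the sample $m^{-1/2}\sum_ie_{i,f(i)}$.

A sample is at squared distance $2-2/\sqrt m$ from its own components and 2 from all others. Two classes share at most $m/2$ components. By convexity, the gap is at least

$$\tfrac12\big(\phi(s-s/\sqrt m)-\phi(s)\big)\ge\frac{\gamma^*}{2\ln3\,\sqrt{2j}}\ge\frac{\gamma^*}{\sqrt{10j}}\ge\gamma.$$

By Bertrand's postulate, we can choose $Q=O(C^{1/(j+1)})$. Finally, $1/(j+1)\le10g^2$. ∎

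### B.3 Proof of Theorem 4

Choose $m$ with $1-r/m>\gamma$, and put $D=\lceil C^{1/(r+1)}\rceil$. The samples are the points of $\{1,\dots,D\}^{r+1}$. The components are the hyperplanes

$$\Big\{x\in\mathbb R^{r+1}:\sum_{i=0}^rx_ij^i=b\Big\},\qquad1\le j\le m,\quad1\le b\le(r+1)Dm^r,$$

with integers $j$ and $b$. There are $O(D)$ of them, and each has dimension $r$. Each class uses the $m$ hyperplanes through its sample.

Two distinct polynomials of degree at most $r$ agree at no more than $r$ points, so two classes share at most $r$ components. As $\sigma\to0$, the detection probabilities at the samples tend to the incidence indicators. The smallest gap thus tends to a limit of at least $1-r/m>\gamma$, and a sufficiently small temperature gives (1). ∎
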